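# A FINITE-SAMPLE SANOV THEOREM FOR END SAMPLES AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how probable a permutation-invariant event can be for $n$ extended negatively dependent (END) observations with a common continuous distribution. For a fixed END constant, the exponent of the largest probability equals an explicit functional $\Lambda$ of the event, up to an error of order $\sqrt\Lambda\log(n+\Lambda)+\log^2(n+\Lambda)$. The lower bound is reached by strictly stationary negatively associated sequences, chosen according to $n$ and the event. The term $\log^2n$ cannot be reduced for END samples. We give three applications. The first is a Sanov theorem with a monotone version of relative entropy as its rate. The second is a goodness-of-fit test which, at levels $e^{-\lambda}$ with $\lambda\gg\log^2n$, is first-order optimal against all alternatives with bounded likelihood ratio. The third is the exact asymptotic minimax error, at confidence $1-e^{-\lambda}$ with $\log^2n\ll\lambda\ll n$, for estimating at a point a density with Lipschitz derivative and its hazard rate.

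*Mathematics subject classification (2020):* 60F10, 60E15, 62G07, 62G10, 62G20.

*Keywords and phrases:* END sequence, negative association, Sanov theorem, Grenander estimator, density estimation, hazard rate function.

## 1. Introduction

Random variables $X_1,\dots,X_n$ are called extended negatively dependent (END) with constant $M\ge1$ if, for all real $x_1,\dots,x_n$,

$$P\Big(\bigcap_{i=1}^n\{X_i>x_i\}\Big)\le M\prod_{i=1}^nP(X_i>x_i),\qquad P\Big(\bigcap_{i=1}^n\{X_i\le x_i\}\Big)\le M\prod_{i=1}^nP(X_i\le x_i).$$

A sequence is END if its finite subfamilies are END with a common constant. The notion is due to Liu ([1], 2009), and the case $M=1$ is negative orthant dependence (NOD). A stronger condition is the negative association (NA) of Joag-Dev and Proschan ([2], 1983): bounded nondecreasing functions of disjoint finite subfamilies have nonpositive covariance.

Sums of monotone functions of such variables obey the exponential bounds known for independent ones, up to the factor $M$. See Dubhashi and Ranjan ([3], 1998), Shao ([4], 2000) and Shen ([5], 2011). Li ([6], 2017) treated a recursive density estimator for stationary END samples by splitting the kernel into two monotone parts. Up to logarithms, this gives the rate $n^{-1/3}$ for densities with a bounded second derivative, against $n^{-2/5}$ under independence. A faster rate is stated in [6] for monotone density kernels, but no density on the whole line is monotone. Li et al. ([7], 2018) studied kernel estimators for widely dependent samples, and Chi et al. ([8], 2022) bounded the errors of particular multiple tests under negative dependence.

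Each of these works bounds particular statistics. The general question behind them is which exponential bounds follow from negative dependence at all. For independent data, Sanov's theorem ([9], 1957) answers the corresponding question in terms of relative entropy, and Hoeffding ([10], 1965) derived from it a universally optimal test on finite alphabets.

In this article we answer the question for every permutation-invariant event whose exponent is large compared with $\log^2n$. Write $Q\psi=\int\psi\,dQ$, and define the *monotone relative entropy*

$$D(Q\|F)=\sup\{Q\psi-\log Fe^{\psi}:\ \psi\text{ bounded and monotone}\}.\tag{1.1}$$

Both directions of monotonicity are allowed. Without the monotonicity restriction, (1.1) is the usual relative entropy. For $x\in\mathbb R^n$, put

$$L_x=\frac1n\sum_{i=1}^n\delta_{x_i},\qquad T_F(x)=nD(L_x\|F).\tag{1.2}$$

We show that, to first order in the exponent, the best bound for such an event always comes from two estimates. One is a tail bound for $T_F$, and the other is the union bound for a single observation falling in a small set. The answer is the same for every class between stationary NA and END. The main step is a construction that places a prescribed rare pattern inside a stationary NA sequence without changing its marginal distribution.

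The statistic $T_F$ is classical. It is the log-likelihood ratio of the monotone density estimator of Grenander ([11], 1956), taken in the better of the two directions. A penalized version was studied for independent data by Woodroofe and Sun ([12], 1999). Restricting $\psi$ to two values gives the statistic of Berk and Jones ([13], 1979). An analogous restriction of Fisher information appears in Feng et al. ([14], 2024). The stability of NA laws under small perturbations was studied by Root and Kon ([15], 2023). We need a quantitative stationary version, which is proved from the beginning.

We identify distributions with their distribution functions, but $Q\le KF$ is always an inequality between measures. A subset of $\mathbb R^n$ is *monotone* if its indicator is nondecreasing in all coordinates or nonincreasing in all coordinates. It is *symmetric* if it is invariant under permutations of the coordinates. The letters $c,C$ denote positive absolute constants that may vary between occurrences. We take $n\ge3$ and write

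$$\Delta_n(\lambda)=\sqrt\lambda\,\log(n+\lambda)+\log^2(n+\lambda).$$

## 2. Main results

We work under the following conditions.

**ASSUMPTIONS.**

(A1) All marginal distribution functions are continuous.

(A2) For each such $F$, $\mathcal C_n(F)$ is a class of laws on $\mathbb R^n$ that have all marginals $F$ and are END with constant $M$. It contains the law of $(X_1,\dots,X_n)$ for every strictly stationary NA sequence with marginal $F$.

The NA, NOD and END classes satisfy (A2), with or without stationarity. By Lemma 3.1, the class of all strictly stationary END sequences satisfies it with $M=1$. In asymptotic statements $M$ is fixed.

For a symmetric Borel set $E\subset\mathbb R^n$, let $\Lambda_F(E)$ be the supremum of those $\lambda\ge0$ for which there is a Borel set $S\subset\mathbb R$ with

$$F(S)\le e^{-\lambda},\qquad E\subset\{x:T_F(x)\ge\lambda\}\cup\{x:x_i\in S\text{ for some }i\}.\tag{2.1}$$

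**THEOREM 2.1.** *Assume (A1) and (A2). Let $E$ be a symmetric Borel set and $\Lambda=\Lambda_F(E)$. If $\Lambda<\infty$, then*

$$e^{-\Lambda-C\Delta_n(\Lambda)}\le\sup_{P\in\mathcal C_n(F)}P(E)\le Me^{-\Lambda+C\Delta_n(\Lambda)}.$$

*If $\Lambda=\infty$, the supremum is zero.*

Thus the exponent is $(1+o(1))\Lambda$ whenever $\Lambda/\log^2n\to\infty$. No regularity of $E$ is needed.

For example, let $F$ be uniform on $(0,1)$, and let $E$ be the event that all observations lie within $1/n$ of $1/2$. Then $\Lambda=n\log2+O(1)$. A stationary NA sequence can therefore give $E$ probability $2^{-n+o(n)}$, whereas independence gives $(2/n)^n$.

The range $\Lambda\gg\log^2n$ cannot be enlarged for END samples.

**THEOREM 2.2.** *Let $F$ be uniform on $(0,1)$. For all large $n$ there is an END vector $X$, with constant $2$ and marginals $F$, such that $P(T_F(X)\ge c\log^2n)\ge1/2$.*

Let $\mathcal P_F$ be the space of probability measures on the support of $F$, with the weak topology.

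**THEOREM 2.3.** *Assume (A1) and (A2). For every Borel set $\Gamma\subset\mathcal P_F$ with interior $\Gamma^\circ$, all limit points of*

$$-\frac1n\log\sup_{P\in\mathcal C_n(F)}P(L_X\in\Gamma)$$

*lie between $\inf_{Q\in\Gamma}D(Q\|F)$ and $\inf_{Q\in\Gamma^\circ}D(Q\|F)$. Moreover, there is a single strictly stationary NOD sequence with marginal $F$ whose empirical measures satisfy the large deviation principle with rate function $D(\cdot\|F)$.*

A test $\phi:\mathbb R^n\to[0,1]$ has *level $\alpha$ for $F$* if $P\phi\le\alpha$ for all $P\in\mathcal C_n(F)$. The tests and estimators in the next two theorems need not be symmetric. In particular, recursive procedures are included.

**THEOREM 2.4.** *Assume (A1) and (A2). Let $\lambda_n/\log^2n\to\infty$, and let $Q_n\le KF_n$ for a fixed $K$.*

*(i) There are numbers $c_n\sim\lambda_n$, depending only on $n,\lambda_n,M$, such that the test that rejects when $T_{F_n}\ge c_n$ has level $e^{-\lambda_n}$ for $F_n$. If $\liminf nD(Q_n\|F_n)/\lambda_n>1$, its power tends to one uniformly over $\mathcal C_n(Q_n)$.*

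*(ii) If $\limsup nD(Q_n\|F_n)/\lambda_n<1$, then any tests of level $e^{-\lambda_n}$ for $F_n$ have power tending to zero against independent observations from $Q_n$.*

Finally we return to the estimation problems of [6]. Fix $x_0$ and $L>0$. Let $\mathcal F(L)$ be the class of densities $f$ on $\mathbb R$ whose derivative is Lipschitz with constant $L$. The *minimax error at level $\alpha$* for a quantity $\vartheta(f)$ is the infimum of those $r$ for which some estimator satisfies $P(|\hat\vartheta-\vartheta(f)|>r)\le\alpha$ for all $f$ under consideration and all $P\in\mathcal C_n(F)$.

**THEOREM 2.5.** *Assume (A2), $\lambda_n/\log^2n\to\infty$ and $\lambda_n/n\to0$. The minimax error at level $e^{-\lambda_n}$ for $f(x_0)$ over $\mathcal F(L)$ is*

$$(1+o(1))\Big(\frac{9L\lambda_n}{16n}\Big)^{1/3}.$$

*For fixed $0<p<1$, the minimax error at this level for the hazard rate $f(x_0)/(1-F(x_0))$ over $\{f\in\mathcal F(L):F(x_0)\le p\}$ is*

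$$(1+o(1))\Big(\frac{9Lp\lambda_n}{4(1-p)^2n}\Big)^{1/3}.$$

*Both are attained with the uniform kernel.*

## 3. Some auxiliary results

The first lemma is an instance of the tensor power trick. The next two are known.

**LEMMA 3.1.** *A strictly stationary END sequence is NOD.*

*Proof.* Let $A$ be an upper or lower orthant event for $X_1,\dots,X_m$, and let $p$ be the product of its marginal probabilities. Let $N_k$ count how many of its shifts by $m,2m,\dots,km$ occur. Then $E\binom{N_k}{r}\le M\binom krp^r$. For fixed $r$, we have $\binom{N_k}r/\binom kr=(N_k/k)^r+o(1)$ uniformly as $k\to\infty$. Jensen's inequality gives $P(A)^r\le Mp^r$. Now take $r$th roots and let $r\to\infty$. $\square$

For $u\in(0,1]^n$, let $T^-(u)$ be the supremum of $\sum_i\log g(u_i)$ over nonincreasing probability densities $g$ on $(0,1]$. Let $d_1\le\dots\le d_n$ be the slopes of the greatest convex minorant of the points $(i,u_{(i)})$, $0\le i\le n$. Here the $u_{(i)}$ are the ordered coordinates and $u_{(0)}=0$.

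**LEMMA 3.2.** (see [11]) *We have $T^-(u)=-\sum_{i=1}^n\log(nd_i)$.*

In particular, $T^-$ is continuous and vanishes at $(1,\dots,1)$. If $F$ is continuous and $u_i=F(x_i)\in(0,1)$ for all $i$, the quantile transformation gives

$$T_F(x)=\max\{T^-(u),\,T^-(1-u)\}.\tag{3.1}$$

If some $F(x_i)$ equals $0$ or $1$, then $T_F(x)=\infty$.

**LEMMA 3.3.** (see [16]) *For a Borel set $E\subset\mathbb R^n$, the supremum of $\pi(E)$ over all laws $\pi$ with marginals $F$ equals the infimum of $\sum_iFh_i$ over real-valued $F$-integrable Borel functions satisfying $\sum_ih_i(x_i)\ge1_E(x)$ everywhere.*

In the next three lemmas, $\lambda\ge0$, $\ell=\log(n+\lambda)$ and $\Delta=\Delta_n(\lambda)$.

**LEMMA 3.4.** *Suppose that $T^-(u)\le\lambda$. Then $|\log(nd_i)|\le3\lambda+1$ for all $i$. Moreover, $\{1,\dots,n\}$ splits into at most $C\Delta/\ell$ blocks of consecutive indices with the following properties.*

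*(i) If $k$ is the last index of a block, then $d_1+\dots+d_k=u_{(k)}$.*

*(ii) Suppose that on each block a sequence $(\tilde d_i)$ has the same sum as $(d_i)$ and lies between the least and greatest $d_i$ of that block. Then $|\sum_i\log\tilde d_i-\sum_i\log d_i|\le C\Delta$.*

*Proof.* Put $y_i=-\log(nd_i)$. Since $\sum_id_i\le1$,

$$\lambda\ge\sum_i(y_i+e^{-y_i}-1)\ge\frac13\sum_i\min(|y_i|,y_i^2).\tag{3.2}$$

This gives the first assertion.

Let $\varepsilon=\ell/(\ell+\sqrt\lambda)$. Cut the line at the points $\pm(1+\varepsilon)^k/n$, $k\ge0$, and group the indices according to the cell containing $y_i$. There are at most $C\ell/\varepsilon=C\Delta/\ell$ blocks. A block ends at $n$ or at a change of slope, and there the minorant touches the data. This proves (i).

Consider a block of size $m$ on which $d_i$ has average $\bar d$ and $y_i$ has oscillation $\omega$. By Jensen's inequality, Hoeffding's lemma and the trivial bound, the sums of $\log d_i$ and of $\log\tilde d_i$ over the block both lie in

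$$[\,m\log\bar d-m\min(\omega,\omega^2),\ m\log\bar d\,].$$

In the central cell $\omega\le2/n$. In any other cell $\omega\le\varepsilon|y_i|$ for each member $i$. By (3.2), the total difference is at most $2+3\varepsilon\lambda\le C\Delta$. $\square$

**LEMMA 3.5.** *If $X$ is END with constant $M$ and continuous marginal $F$, then*

$$P(T_F(X)\ge\lambda)\le Me^{-\lambda+C\Delta}.$$

*Proof.* Put $U_i=F(X_i)$. By (3.1) and reflection, it suffices to bound $P(T^-(U)\ge\lambda)$.

Suppose first that $T^-(u)=\lambda$. Let $m_j$ be the size of the $j$th block in Lemma 3.4, and $\bar d_j$ its average slope. Round $\bar d_j$ up to a number $d_j'=n^{-1}e^{k_j/n}$ with $k_j\in\mathbb Z$. Starting at $0$, lay out consecutive right-closed intervals of lengths $m_jd_j'$. Let $g=1/(nd_j')$ on the $j$th interval and $g=0$ afterwards. Then $g$ is a nonincreasing density on $(0,\infty)$. By Lemma 3.4(i), $g(u_{(i)})\ge1/(nd_j')$ for $i$ in block $j$. Hence Lemma 3.4(ii) gives

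$$\sum_i\log g(u_i)\ge\lambda-C\Delta.\tag{3.3}$$

The function $g$ is determined by at most $C\Delta/\ell$ pairs $(m_j,k_j)$, with $m_j\le n$ and $|k_j|\le n(3\lambda+1)+1$. It therefore belongs to a fixed family of at most $e^{C\Delta}$ functions.

If $T^-(u)>\lambda$, move $u$ along the segment towards $(1,\dots,1)$ until $T^-=\lambda$. The function $g$ chosen at that point is nonincreasing, so (3.3) also holds at $u$.

Each $g$ is a nonnegative combination of indicators $1_{(0,t]}$. Expanding the product and using END gives $E\prod_ig(U_i)\le M$. Markov's inequality and a union bound finish the proof. $\square$

**LEMMA 3.6.** *Let $F$ be continuous, and let $\mu$ be an exchangeable law concentrated on $\{T_F\le\lambda\}$. Then $\mu(H)\le e^{\lambda+C\Delta}F^{\otimes n}(H)$ for every monotone Borel set $H$.*

*Proof.* By mixing and reflection, we may suppose that $\mu$ is the law of a uniform random permutation of a point $x$, and that $1_H$ is nonincreasing. Put $u_i=F(x_i)$, and let $U_1,\dots,U_n$ be independent and uniform. Their ranks are independent of their order statistics, so

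$$F^{\otimes n}(H)\ge\mu(H)\,q,\qquad q=P(U_{(i)}\le u_{(i)}\text{ for all }i).$$

In each block of Lemma 3.4, replace the slopes by a nondecreasing sequence with the same sum, made of copies of the least slope, at most one intermediate value, and copies of the greatest slope. The resulting sequence $(\tilde d_i)$ has at most $C\Delta/\ell$ constant runs, and

$$\tilde d_1+\dots+\tilde d_k\le d_1+\dots+d_k\le u_{(k)}\qquad(1\le k\le n).$$

To a run of $m$ copies of $d$, assign an interval of length $md$, and lay these intervals consecutively from $0$. Require that each interval contain exactly its $m$ sample points, with the $k$th smallest at distance at most $kd$ from its left end. This implies the event defining $q$.

There are $(m+1)^{m-1}$ sequences in $\{1,\dots,m\}^m$ whose $k$th smallest term is at most $k$ for every $k$. These are the parking functions of [17]. Hence

$$q\ge n!\prod_{\text{runs}}\frac{(m+1)^{m-1}d^m}{m!}\ge(en^{3/2})^{-C\Delta/\ell}\prod_{i=1}^n(n\tilde d_i),$$

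where we used $n!\ge(n/e)^n$ and $m!\le e\,m^{m+1/2}e^{-m}$. Lemmas 3.2 and 3.4(ii) now give $q\ge e^{-\lambda-C\Delta}$. $\square$

The next lemma is the main construction. The sharp exponent depends on $R$ entering its conclusion only to the first power.

**LEMMA 3.7.** *Let $F$ be continuous and $R\ge1$. Let $\mu$ be a law on $\mathbb R^n$ whose marginals all equal $\mu_1$. Suppose that $\mu_1\le RF$, and that $\mu(H)\le RF^{\otimes n}(H)$ for all monotone Borel sets $H$. Then there is a strictly stationary NA sequence with marginal $F$ such that*

$$P((X_1,\dots,X_n)\in\cdot\,)\ge\frac{c}{n^6R}\,\mu(\cdot).$$

*Proof.* We insert rare samples from $\mu$ into a background with weak negative correlations. We then show that these correlations outweigh the effect of the insertions.

*Step 1: the sequence.* Put

$$\theta=\frac1{16n^3},\qquad w=\frac{\theta^2}{4000R},\qquad\rho=nw(1-w)^{n-1},\qquad G=\frac{F-\rho\mu_1}{1-\rho}.$$

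Then $G$ is a continuous distribution and $G\ge(1-\frac1{2n})F$ as measures. Thus $G^{\otimes n}\ge F^{\otimes n}/2$. Integration over level sets gives

$$\mu h\le2R\,G^{\otimes n}h\quad\text{for every nonnegative monotone Borel function }h.\tag{3.4}$$

For $t\in\mathbb Z$, let $I_t=\{t,\dots,t+2n-1\}$. Take the following mutually independent variables, which we say have *index* $t$:

- a Bernoulli variable $B_t$ with mean $w$, and a vector $Y_t$ with law $\mu$;
- fair signs $\epsilon_{tij}$ for $i<j$ in $I_t$;
- a uniform variable $V_t$.

Set $\epsilon_{tji}=-\epsilon_{tij}$ and

$$z_i=\theta\sum_{t:\,i\in I_t}\ \sum_{j\in I_t\setminus\{i\}}\epsilon_{tij},$$

so that $|z_i|\le1/(4n)$. Let $W_i$ be the $V_i$-quantile of the distribution with density $1+z_i(2G(y)-1)$ with respect to $G$. This is the tilt used in Farlie–Gumbel–Morgenstern distributions. The variable $W_i$ has law $G$. Given all the signs, any at most $2n$ of the $W_i$ have a joint density between $1/2$ and $2$ with respect to the product of copies of $G$.

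Call $t$ *active* if $B_t=1$ and $B_s=0$ for $t-n<s<t$. The windows $\{t,\dots,t+n-1\}$ of active indices are disjoint. On each of them put $(X_t,\dots,X_{t+n-1})=Y_t$. Call the remaining sites *free*, and put $X_i=W_i$ there.

This sequence is strictly stationary, with marginal $\rho\mu_1+(1-\rho)G=F$. The index $1$ is active with probability at least $w/2$, which gives the asserted domination. It remains to prove NA.

Let $\varphi,\varphi'$ be nondecreasing indicator functions of the coordinates in disjoint finite sets $A,A'$. It suffices to show that $\operatorname{Cov}(\varphi,\varphi')\le0$. Reveal the variables in increasing order of index. At index $t$, reveal first the pair $(B_t,Y_t)$, then the signs one at a time, and then $V_t$. The covariance is the sum of the expected products of the martingale increments of $\varphi$ and $\varphi'$. Only finitely many terms are nonzero.

Fix $t$, and condition from now on on all variables of index less than $t$. We show that the total contribution of index $t$ is nonpositive. The variable $V_t$ contributes zero, because it affects only $X_t$.

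*Step 2: the signs.* For $i\in A$, define

$$\partial_i\varphi=1_{\{i\text{ free}\}}\int\varphi(X^{i\to y})(2G(y)-1)\,G(dy),$$

where $X^{i\to y}$ is $X$ with its $i$th coordinate replaced by $y$. As a function of $y$, $\varphi(X^{i\to y})$ is the indicator of an upper half-line, say of $G$-measure $1-\tau$. The integral equals $\tau(1-\tau)$, which is the variance of this indicator under $G$.

Let $\widetilde E$ denote expectation given $B_t=0$, after $(W_k)_{k\in I_t}$ has been replaced by fresh independent variables with law $G$. Put

$$a=\sum_{i\in A\cap I_t}\widetilde E\,\partial_i\varphi,\qquad a'=\sum_{j\in A'\cap I_t}\widetilde E\,\partial_j\varphi'.$$

The sign $\epsilon_{tij}$ affects only $X_i$ and $X_j$. It contributes zero unless, after relabelling, $i\in A$ and $j\in A'$. In that case, let $\mathcal G$ be the information revealed before it. Since $V_i$ and $V_j$ are still unrevealed, the two increments are

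$$\theta\epsilon_{tij}E(\partial_i\varphi\mid\mathcal G)\quad\text{and}\quad-\theta\epsilon_{tij}E(\partial_j\varphi'\mid\mathcal G).$$

Their product is nonpositive. Signs of index $t$ affect only $(W_k)_{k\in I_t}$. So on $\{B_t=0\}$ the density bound of Step 1 gives $E(\partial_i\varphi\mid\mathcal G)\ge\frac12\widetilde E\partial_i\varphi$, and likewise for $\varphi'$. The signs of index $t$ therefore contribute at most

$$-\tfrac14(1-w)\theta^2aa'\le-\tfrac18\theta^2aa'.\tag{3.5}$$

*Step 3: the insertion.* Put

$$\delta(y)=E(\varphi\mid B_t=1,Y_t=y)-E(\varphi\mid B_t=0),$$

and define $\delta'$ from $\varphi'$ in the same way. The contribution of $(B_t,Y_t)$ is the bilinear expression

$$\beta(\delta,\delta')=w\,\mu(\delta\delta')-w^2(\mu\delta)(\mu\delta').$$

Let $\xi$ consist of all unrevealed signs, all $B_s$ with $s>t$, all $Y_s$ with $s\ge t+n$, and all $V_s$ with $s\ge t+2n$. Define $\delta_\xi$ like $\delta$, but conditioning also on $\xi$. If $\xi'$ is an independent copy of $\xi$, then

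$$\beta(\delta,\delta')=E\,\beta(\delta_\xi,\delta'_{\xi'}).\tag{3.6}$$

Fix $\xi$. Whether an index $s<t$ or $s\ge t+n$ is active does not depend on $B_t$. Let $J$ be the set of sites in $I_t$ not covered by the windows of such active indices. All coordinates outside $J$ are now determined, whatever the value of $(B_t,Y_t)$. Thus $\varphi$ is a nondecreasing indicator on $\mathbb R^J$. Choose $\varphi^\circ\in\{\varphi,1-\varphi\}$ so that

$$p:=G^{\otimes J}\varphi^\circ\le1/2.$$

Let $N=1$ if $B_s=1$ for some $t<s<t+n$, and $N=0$ otherwise. Put $\bar p=2(2R)^Np$.

We have $\delta_\xi=\pm(h-b)$, with the plus sign when $\varphi^\circ=\varphi$, where

$$h(y)=E(\varphi^\circ\mid\xi,B_t=1,Y_t=y),\qquad b=E(\varphi^\circ\mid\xi,B_t=0).$$

The function $h$ is nonnegative and monotone in the same direction as $\varphi^\circ$. It depends only on coordinates corresponding to $A$.

If $B_t=1$, no index in $(t,t+n)$ is active. If $B_t=0$, at most one is active, this requires $N=1$, and its window lies in $J$. The density bound of Step 1 and (3.4) therefore give

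$$G^{\otimes n}h\le2p\le\bar p,\qquad0\le b\le\bar p.$$

Define $h',b',\bar p'$ from $\varphi'$ and $\xi'$ in the same way. Expansion gives

$$\beta(h-b,h'-b')=w\mu(hh')+w(1-w)bb'-w^2(\mu h)(\mu h')-w(1-w)(b\,\mu h'+b'\mu h).$$

Suppose that the signs in $\delta_\xi$ and $\delta'_{\xi'}$ agree. Then $hh'$ is monotone, and its two factors depend on disjoint coordinates. By (3.4), $\mu(hh')\le2R\bar p\bar p'$. Discarding the negative terms gives

$$\beta(\delta_\xi,\delta'_{\xi'})\le(2wR+w)\bar p\bar p'.$$

If the signs differ, the expansion changes sign, and (3.4) gives

$$\beta(\delta_\xi,\delta'_{\xi'})\le(4w^2R^2+4wR)\bar p\bar p'.$$

Both coefficients are at most $6wR$. By (3.6),

$$\beta(\delta,\delta')\le6wR\,(E\bar p)(E\bar p').\tag{3.7}$$

*Step 4: comparison.* If $N=0$ and $B_t=0$, all sites of $J$ are free. Since $p\le2p(1-p)$, the Efron–Stein inequality (see [18], Theorem 3.1) under $G^{\otimes J}$ yields

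$$E(p\,1_{\{N=0\}})\le2a.$$

On $\{N=1\}$, list the successive indices $s_1<\dots<s_k$ after $t$ at which $B_s=1$, stopping before the first gap of length at least $n$. Changing these $B_s$ to zero makes $N=0$. It leaves the set of active indices $s\ge t+n$ unchanged, and so it leaves $p$ unchanged. For a given list, this map is injective and multiplies probabilities by $((1-w)/w)^k$. There are at most $n^k$ lists of length $k$. Hence

$$E(p\,1_{\{N=1\}})\le\sum_{k\ge1}\Big(\frac{nw}{1-w}\Big)^kE(p\,1_{\{N=0\}})\le8nwa.$$

It follows that $E\bar p\le4a+32nwRa\le8a$, and similarly $E\bar p'\le8a'$. Thus (3.7) is at most $384wR\,aa'=0.096\,\theta^2aa'$. Its sum with (3.5) is nonpositive, which proves NA. $\square$

Since $\log(2n)\le C\Delta_n(\lambda)$, Lemmas 3.6 and 3.7 combine to give the following.

**LEMMA 3.8.** *Let $F$ be continuous. Let $\mu$ be an exchangeable law on $\{T_F\le\lambda\}$ whose marginal is at most $2ne^\lambda F$. Then some strictly stationary NA sequence with marginal $F$ satisfies*

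$$P((X_1,\dots,X_n)\in\cdot\,)\ge e^{-\lambda-C\Delta_n(\lambda)}\mu(\cdot).$$

The last lemma uses the familiar comparison of exponential moments with Hellinger distance, as in Birgé and Massart ([19], 1993).

**LEMMA 3.9.** *Let $Q\le KF$ and $0<\eta\le1/3$. There is a constant $C_{\eta,K}$ such that, for every probability measure $\nu$,*

$$|D(\nu\|F)-D(Q\|F)|\le3\eta D(Q\|F)+C_{\eta,K}D(\nu\|Q).$$

*Proof.* Write $D=D(Q\|F)\le\log K$. Let $\Psi$ be the set of bounded monotone $\psi$ with $Fe^\psi=1$ and $e^\psi\ge\eta$. Since $\log(\eta+(1-\eta)e^\psi)\ge(1-\eta)\psi$, every probability measure $\pi$ satisfies

$$(1-\eta)D(\pi\|F)\le\sup_{\psi\in\Psi}\pi\psi\le D(\pi\|F).\tag{3.8}$$

For $\psi\in\Psi$, put $v=F(e^{\psi/2}-1)^2=2-2Fe^{\psi/2}$. Using $\psi/2$ in (1.1) gives $v\le2D-Q\psi$.

There is $C_\eta\ge1$ such that $e^{|y|}-1-|y|\le C_\eta(e^{y/2}-1)^2$ for all $y\ge\log\eta$. With $s=\eta/(KC_\eta)$, we obtain

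$$\log Qe^{\pm s\psi}\le\pm sQ\psi+s^2KC_\eta v\le\pm sQ\psi+s\eta(2D-Q\psi).$$

Both $s\psi$ and $-s\psi$ are monotone, so the definition of $D(\nu\|Q)$ gives

$$|\nu\psi-Q\psi|\le s^{-1}D(\nu\|Q)+\eta(2D-Q\psi).$$

Taking suprema and applying (3.8) to $Q$, we get

$$(1-2\eta-\eta^2)D-s^{-1}D(\nu\|Q)\le\sup_{\psi\in\Psi}\nu\psi\le(1+\eta)D+s^{-1}D(\nu\|Q).$$

Applying (3.8) to $\nu$ completes the proof. $\square$

## 4. Proofs of main results

*Proof of Theorem 2.1.* If $\lambda$ and $S$ satisfy (2.1), Lemma 3.5 gives

$$P(E)\le ne^{-\lambda}+Me^{-\lambda+C\Delta_n(\lambda)}\qquad(P\in\mathcal C_n(F)).$$

Letting $\lambda$ increase to $\Lambda$ proves the upper bound and the assertion for $\Lambda=\infty$.

For the lower bound, put $\lambda=\Lambda+1$ and $E'=E\cap\{T_F<\lambda\}$. We claim that some law $\pi$ with marginals $F$ has $\pi(E')\ge e^{-\lambda}/(2n)$.

Otherwise, Lemma 3.3 supplies functions $h_i$ with $\sum_ih_i(x_i)\ge1_{E'}(x)$ and $\sum_iFh_i<e^{-\lambda}/n$. Since $\sum_i\inf h_i\ge0$, we may add constants with sum zero to make every $h_i$ nonnegative. The set $S=\bigcup_i\{h_i\ge1/n\}$ then has $F(S)\le e^{-\lambda}$, and every point of $E'$ has a coordinate in $S$. So (2.1) holds with $\lambda>\Lambda$, which is a contradiction.

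Because $E'$ is symmetric, we may average $\pi$ over permutations. Then $\mu=\pi(\cdot\mid E')$ satisfies the hypotheses of Lemma 3.8, and $\mu(E)=1$. The lower bound follows from (A2) and $\Delta_n(\Lambda+1)\le C\Delta_n(\Lambda)$. $\square$

*Proof of Theorem 2.2.* Call $k$ a *scale* if it is a power of $4$ in $[\sqrt n,n/4]$. The number of scales is of order $\log n$. For each scale, put $h=\lfloor\sqrt{k\log n}/20\rfloor$. Mark $N=\lfloor k/(2h)\rfloor\ge n^{1/5}$ disjoint stretches of $2h$ consecutive integers in $(k,2k]$.

Start with the list $1,\dots,n$. Independently at each scale, choose one stretch uniformly and toss a fair coin. On heads, replace the upper half of the stretch by a copy of its lower half. On tails, do the reverse. Let $Z_1,\dots,Z_n$ be a uniform random permutation of the resulting list. Each $Z_i$ is uniform on $\{1,\dots,n\}$.

Put $X_i=(Z_i-V_i)/n$, where the $V_i$ are uniform on $(0,1)$ and independent of each other and of $Z$. Then $X_i$ is uniform. Conditioning on the $V_i$ shows that $X$ inherits the END constant of $Z$.

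Let $z+\zeta(z)$ be the number of entries of the list that are at most the integer $z$. The function $\zeta$ vanishes outside the chosen stretches, and $|\zeta|\le h$ inside them. Given the list, the probability of $\bigcap_i\{Z_i\le z_i\}$ for integers $1\le z_1\le\dots\le z_n\le n$, divided by $\prod_i(z_i/n)$, is

$$\prod_{i=1}^n\Big(1+\frac{n\zeta(z_i)-(i-1)(n-z_i)}{z_i(n-i+1)}\Big)^+.$$

For $\bigcap_i\{Z_i>z_i\}$ with $n>z_1\ge\dots\ge z_n\ge0$, the corresponding ratio is

$$\prod_{i=1}^n\Big(1+\frac{-n\zeta(z_i)-(i-1)z_i}{(n-z_i)(n-i+1)}\Big)^+.$$

A factor is at most one if $z_i$ lies in none of the intervals $(k,2k]$. If $z_i\in(k,2k]$, the numerator can be positive only when $i-1\le n/2$. Treating its two signs separately, we see that the factor is at most

$$\exp\{4a|\zeta(z_i)|-ka^2(i-1)/4\},$$

where $a=1/k$ in the first product and $a=1/n$ in the second.

Suppose that $m$ thresholds lie in $(k,2k]$, and that $m_s$ of them lie in stretch $s$. The expected product of their factors is at most

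$$e^{-ka^2m(m-1)/8}\,\frac1N\sum_se^{4ahm_s}\le1+\frac1Ne^{4ahm-ka^2m(m-1)/8}\le1+\frac{e^{1+32h^2/k}}{N}\le1+en^{-0.12}.$$

The scales are independent, so $Z$ is END with constant $2$ for large $n$.

With probability at least $1/2$, the set $\mathcal K$ of scales showing heads contains at least half of all scales. For $k\in\mathcal K$, choose $t_k\in(k,2k]$ with $\zeta(t_k)=h$. Put

$$\psi=\frac1{480}\sum_{k\in\mathcal K}\sqrt{\frac{\log n}{k}}\,1_{(-\infty,t_k/n]}.$$

For large $n$ we have $0\le\psi\le1$, so $\log Fe^\psi\le F\psi+F\psi^2$. Also,

$$\sum_i\psi(X_i)-nF\psi\ge\frac{|\mathcal K|\log n}{480\cdot40},\qquad nF\psi^2\le\frac{\log n}{480^2}\sum_{k,k'\in\mathcal K}\frac{2\min(k,k')}{\sqrt{kk'}}\le\frac{6|\mathcal K|\log n}{480^2}.$$

Thus $T_F(X)\ge c|\mathcal K|\log n$, and the theorem follows. $\square$

*Proof of Theorem 2.3.* The event $\{L_X\in\Gamma\}$ implies $T_F(X)\ge n\inf_\Gamma D(\cdot\|F)$. Lemma 3.5 therefore gives the upper bound on its probability.

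For the lower bound we use the following consequence of Lemma 3.5. For a sufficiently large $C$, uniformly over END samples with constant $M$ and any continuous marginal $Q$,

$$P(T_Q(X)>C\log^2n)\to0.\tag{4.1}$$

Take $Q\in\Gamma^\circ$ with $D(Q\|F)<\infty$. Partition the line into finitely many intervals, avoiding as cut points the countably many endpoints of gaps in the support of $F$. Every interval meeting the support then has positive $F$-measure. Summing over these intervals, put $Q'=\sum_IQ(I)F(\cdot\mid I)$.

Averaging a monotone function over the intervals preserves monotonicity, so Jensen's inequality gives $D(Q'\|F)\le D(Q\|F)$. Also $Q'\le KF$ for some $K$. If the partition is fine enough on a large enough bounded interval, then $Q'\in\Gamma^\circ$.

Fix $\varepsilon>0$. For an independent sample from $Q'$, the event

$$\{L_X\in\Gamma^\circ,\ T_F(X)\le n(D(Q\|F)+\varepsilon)\}$$

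has probability tending to one, by the law of large numbers, (4.1) and Lemma 3.9. Apply Lemma 3.8 to $(Q')^{\otimes n}$ conditioned on this event, and let $\varepsilon\downarrow0$. This proves the first assertion.

For the second, we use long rare renewal blocks, a device familiar from counterexamples in large deviation theory such as those of Bryc and Dembo ([20], 1996). Let $\{O_k\}$ be a countable base of $\mathcal P_F$. For $m\ge3$, choose an NA law $\Pi_{m,k}$ on $\mathbb R^m$ with marginals $F$ that gives $\{L_X\in O_k\}$ at least half its supremum over such laws.

Partition $\mathbb Z$ by a stationary renewal process whose block length $m\ge3$ has probability proportional to $m^{-3}$. Independently fill each block of length $m$ according to $\sum_{k\ge1}2^{-k}\Pi_{m,k}$. Independent concatenation preserves NOD, and so does mixing laws with the same marginals. The sequence is therefore stationary and NOD, with marginal $F$.

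The set $\{1,\dots,n\}$ is exactly one block with probability at least $cn^{-3}$. Hence the lower bound already proved holds for this sequence on every $O_k$, and so on every open set. The upper bound follows from Lemma 3.5.

Finally, a bounded monotone $\psi$ is majorized by continuous monotone one-sided moving averages, which converge to it off a countable set. Since $F$ is continuous, the supremum in (1.1) may be restricted to continuous $\psi$. Thus $D(\cdot\|F)$ is lower semicontinuous. $\square$

*Proof of Theorem 2.4.* Since $\Delta_n(2\lambda_n)=o(\lambda_n)$, Lemma 3.5 provides the critical values $c_n$. By (4.1) and Lemma 3.9, for each $\varepsilon>0$,

$$|T_{F_n}(X)-nD(Q_n\|F_n)|\le\varepsilon nD(Q_n\|F_n)+\varepsilon\lambda_n\tag{4.2}$$

with probability tending to one, uniformly over $\mathcal C_n(Q_n)$. This proves (i).

Under the hypothesis of (ii), (4.2) gives a $\delta>0$ such that $E_n=\{T_{F_n}\le(1-\delta)\lambda_n\}$ has $Q_n^{\otimes n}$-probability tending to one. For large $n$, the law $\mu=Q_n^{\otimes n}(\cdot\mid E_n)$ has marginal at most $2KF_n$. By Lemma 3.8, every test $\phi_n$ of level $e^{-\lambda_n}$ for $F_n$ satisfies

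$$\mu\phi_n\le\exp\{-\delta\lambda_n+C\Delta_n(\lambda_n)\}\to0.$$

Therefore $Q_n^{\otimes n}\phi_n\to0$. $\square$

*Proof of Theorem 2.5.* In the density problem take $p=1/2$. Put

$$\sigma=\Big(\frac{2p(1-p)\lambda_n}{n}\Big)^{1/2},\qquad h=\Big(\frac{3\sigma}{L}\Big)^{1/3},\qquad r_n=\frac{Lh^2}{6}+\frac\sigma h=\frac{3\sigma}{2h}.$$

The two asserted errors are $(1+o(1))r_n$ and $(1+o(1))r_n/(1-p)$.

*Upper bounds.* Let $\widehat F$ be the empirical distribution function, and set

$$\hat f=\frac{\widehat F(x_0+h)-\widehat F(x_0-h)}{2h}.$$

Its bias is at most $Lh^2/6$. The moment generating function of $n\widehat F(t)$ is at most $M$ times the binomial one. Put $\lambda'=\lambda_n+\log(6M)$. By Bernstein's inequality, with probability at least $1-e^{-\lambda_n}$,

$$|\widehat F(t)-F(t)|\le\sqrt{2F(t)(1-F(t))\lambda'/n}+\lambda'/n\qquad(t=x_0,\ x_0\pm h).$$

The densities in $\mathcal F(L)$ are uniformly bounded, since $1\ge\int_{x-1}^{x+1}f\ge2f(x)-L/3$. Writing $q=F(x_0)$, we obtain on this event, uniformly in $f$,

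$$|\hat f-f(x_0)|\le\frac{Lh^2}6+\frac1h\sqrt{\frac{2q(1-q)\lambda_n}{n}}+o(r_n).\tag{4.3}$$

The main terms are largest at $q=1/2$, which gives the density bound.

For the hazard rate, use $\hat f/(1-\widehat F(x_0))$, defined as zero if the denominator vanishes. The error in the denominator is $O(\sigma)=o(r_n)$. The main terms of (4.3), divided by $1-q$, increase with $q$. For $q\le p$, the error is therefore at most $(1+o(1))r_n/(1-p)$.

*Lower bounds.* Fix a distribution $Q$ with $Q(x_0)=p$ whose density belongs to $\mathcal F(L)$ and is a positive constant near $x_0$. We perturb it by an Euler spline, the extremal function of the Landau–Kolmogorov inequality. Let $s(t)=(3t-t^3)/2$ on $[-1,1]$, extended by $s(t+2)=-s(t)$. Then $|s|\le1$, $s(0)=0$, $s'(0)=3/2$, and $s''$ is Lipschitz with constant $3$.

Let $\chi$ be a smooth function with values in $[0,1]$, supported in $[-1,1]$ and equal to one near $0$. For fixed $0<\varepsilon<1$, put

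$$F_\pm(t)=Q(t)\pm(1-\varepsilon)\,\sigma\,s\Big(\frac{t-x_0}{h}\Big)\chi\Big(\frac{t-x_0}{\sqrt h}\Big).$$

The first derivative of the perturbation tends uniformly to zero. Its third derivative is bounded almost everywhere by $(1-\varepsilon)L+O(\sqrt h)$. For large $n$, the $F_\pm$ thus have densities $f_\pm\in\mathcal F(L)$, and

$$Q\le2F_\pm,\qquad F_\pm(x_0)=p,\qquad f_+(x_0)-f_-(x_0)=2(1-\varepsilon)r_n.$$

Let $F$ be either of $F_\pm$. Multiply its density by constants on $(-\infty,x_0-\sqrt h)$ and on $(x_0+\sqrt h,\infty)$, so as to move mass $(1-\varepsilon)\sigma$ from the right half-line to the left one. The resulting law $Q'$ satisfies $Q'(t)\ge Q(t)$ for all $t$. For bounded nonincreasing $\psi$, it follows that

$$Q\psi-\log Fe^\psi\le Q'\psi-\log Fe^\psi\le\int\log\frac{dQ'}{dF}\,dQ'=(1+o(1))\frac{(1-\varepsilon)^2\sigma^2}{2p(1-p)}.$$

Moving the mass in the other direction treats nondecreasing $\psi$. Hence

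$$\limsup nD(Q\|F_\pm)/\lambda_n\le(1-\varepsilon)^2<1.$$

Let $\vartheta_\pm$ be the values under $F_\pm$ of the quantity to be estimated. Suppose that, along a subsequence, an estimator $\hat\vartheta$ achieves an error $r<|\vartheta_+-\vartheta_-|/2$ at level $e^{-\lambda_n}$. The events $\{|\hat\vartheta-\vartheta_\pm|>r\}$ are then tests of level $e^{-\lambda_n}$ for $F_\pm$. By Theorem 2.4(ii), both have $Q^{\otimes n}$-probability tending to zero. This is impossible, because together they cover the sample space.

The minimax errors are therefore eventually at least $(1-\varepsilon)r_n$ and $(1-\varepsilon)r_n/(1-p)$, respectively. Letting $\varepsilon\downarrow0$ completes the proof. $\square$
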